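\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathsf{Reg}_{\gamma}}
\newcommand{\dec}{\mathsf{dec}^{\gamma}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\pih}{\widehat{\pi}}

\title{The Price of an Unknown Horizon for $\gamma$-Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

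\begin{document}
\maketitle

\begin{abstract}
We determine what it costs not to know the horizon $T$ in structured bandits when the benchmark is $\gamma$ times the optimum. For $\gamma=1$ the doubling trick makes the cost a constant factor. For every $\gamma<1$ we construct a class whose minimax $\gamma$-regret is $\Theta(\sqrt T)$, but on which every anytime algorithm incurs $\Omega(\sqrt{T\log T})$ in expectation, $\Omega(\min\{\sqrt{T/\delta},T^{2/3}\})$ at confidence $1-\delta$, and $\Omega(T^{2/3})$ uniformly over time. We give black-box reductions that match the first bound up to a constant and the others up to a logarithm, and we extend all three to every rate $T^a$ with $1/2\le a<1$. The finite classes in our construction satisfy the hypotheses of Glasgow and Rakhlin's upper bound in terms of the $\gamma$-Decision-Estimation Coefficient, except for their continuity assumption. We show that this assumption is exactly what a time-uniform guarantee requires: it is necessary, and it is sufficient up to the complexity of estimation.
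\end{abstract}

\section{Introduction}

This paper concerns structured bandits with an approximate benchmark. A learner knows a class $\cF$ of functions from an action set $\Pi$ to $[0,1]$. In round $t$ it selects $\pi_t\in\Pi$ and observes a noisy value of $f(\pi_t)$, where $f\in\cF$ is unknown. For $\gamma\in(0,1]$, its $\gamma$-regret \citep{kakade,streeter} is
\[
\Reg(T):=\sum_{t=1}^T\Big(\gamma\max_{\pi\in\Pi}f(\pi)-f(\pi_t)\Big).
\]
\citet{GR} bounded this quantity from both sides using the $\gamma$-DEC, a version of the Decision-Estimation Coefficient of \citet{FKQR,FGH}. Their two bounds treat the horizon differently. The lower bound applies to algorithms designed for one value of $T$. The algorithm behind the upper bound sees $T$ only through an estimation guarantee, which for a finite class does not depend on $T$. It is therefore an \emph{anytime} algorithm. Its analysis requires that the distributions certifying the $\gamma$-DEC vary continuously with a radius parameter, a condition that is not needed when $\gamma=1$.

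One would expect that the continuity condition can be removed, and that the horizon is immaterial. For $\gamma=1$, restarting with horizons $1,2,4,\dots$ preserves any polynomial rate up to a constant \citep{auer,BK}. That argument bounds the regret of an unfinished run by the regret of the finished one. When $\gamma<1$, a round can contribute negative regret, so an algorithm may run up a large deficit and repay it just before the horizon.

We show that both expectations are false, and that the two issues are the same. Suppose that $\gamma$-regret of order $T^a$ is achievable when $T$ is known. The best anytime guarantees, in the worst case over such classes, are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Type of guarantee & $a\in[1/2,1)$ & $a=1/2$ & Tight up to\\
\hline
In expectation, for each $T$ & $T^a\log^{1-a}T$ & $\sqrt{T\log T}$ & a constant\\
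For each $T$, with probability $1-\delta$ & $\min\{T^a\delta^{a-1},T^{1/(2-a)}\}$ & $\min\{\sqrt{T/\delta},T^{2/3}\}$ & $\log(T/\delta)$\\
With probability $1/2$, for all $T$ & $T^{1/(2-a)}$ & $T^{2/3}$ & $\log T$\\
\hline
\end{tabular}
\end{center}

Our main result, Theorem~\ref{thm:lb}, proves all three lower bounds with one example. The example has polynomially many functions, they all have the same maximum, and its $\gamma$-DEC satisfies the bound that corresponds to the rate $T^a$. Thus, without continuity, no anytime algorithm attains the Glasgow--Rakhlin bound, even up to a small power of $T$.

Theorems~\ref{thm:exp} and~\ref{thm:hp} give the matching upper bounds for every class. The reduction in expectation starts fixed-horizon algorithms at geometrically distributed times and replays their actions, so that every round is a uniformly random step of some run.

Finally, Theorem~\ref{thm:cont} shows that any class admitting a time-uniform bound $O(T^a)$ satisfies the continuity condition at the corresponding rate. Together with a converse, this identifies the condition with the existence of such a bound.

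\subsection{Organization}
Section~\ref{sec:statements} gives the definitions and results. Sections~\ref{sec:ovlb} and~\ref{sec:ovub} describe the proofs informally, and Section~\ref{sec:rw} discusses earlier work. Section~\ref{sec:ex} presents the example. Sections~\ref{sec:lb}--\ref{sec:cont} contain the remaining proofs.

\section{Preliminaries and Theorem Statements}\label{sec:statements}

\subsection{Anytime Algorithms and the $\gamma$-DEC}

Rewards are $r_t=f(\pi_t)+\xi_t$ with independent standard Gaussian $\xi_t$. We write $\P^f$ and $\E^f$ for probability and expectation when the truth is $f$. An \emph{anytime algorithm} is a single randomized rule for choosing $\pi_1,\pi_2,\dots$ from the history. It may depend on $\cF$, $\gamma$ and a confidence parameter, but not on $T$.

For a distribution $p$ on $\Pi$, let $f(p):=\E_{\pi\sim p}f(\pi)$ and $\|f\|_p^2:=\E_{\pi\sim p}f(\pi)^2$. Let $v(f):=\max_\pi f(\pi)$, and let $e_\pi$ be the point mass at $\pi$. Throughout,
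\[
a\in[1/2,1),\qquad c:=2(1-a)\in(0,1],\qquad \eta:=1-\gamma .
\]

\begin{definition}[$\gamma$-DEC; \citealp{GR}]
For a reference function $\fh:\Pi\to[0,1]$, let
\[
\val_\eps(p,\fh):=\sup\big\{\gamma v(f)-f(p)\ :\ f\in\cF\cup\{\fh\},\ \|f-\fh\|_p\le\eps\big\},
\]
and let $\dec_\eps(\cF):=\sup_{\fh}\inf_p\val_\eps(p,\fh)$.
\end{definition}

The next two conditions are Assumptions 2 and 3 of \citet{GR}.

\begin{assumption}[Growth, with constant $C$]\label{a:growth}
For all $\eps\in(0,1]$, $\dec_\eps(\cF)\le C\eps^c$.
\end{assumption}

\begin{assumption}[Continuity, with constant $C$]\label{a:cont}
For every $\fh$ there is a continuous map $\eps\mapsto p_\eps$ on $(0,1]$ such that $\val_\eps(p_\eps,\fh)\le C\eps^c$.
\end{assumption}

For a finite class satisfying both, their Theorem 3 gives\footnote{The displays in their Assumption 3 and Theorem 3 omit a factor $\gamma$ and a factor $T$, respectively. We state the versions used in their proofs. Our proofs do not rely on their theorems.}
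\begin{equation}\label{eq:GR}
\Reg(T)=O\big(C\,T^a\log^{1-a}(|\cF|/\delta)\,\log T\big)\quad\text{with probability }1-\delta .
\end{equation}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lb}
Fix $\gamma\in(0,1)$ and $a\in[1/2,1)$. There are $K,\kappa,n_0>0$, depending only on $\gamma$ and $a$, such that for each power of two $n\ge n_0$ there is a class $\cF_n$ of $n^6$ functions on a finite action set, all with $v(f)=1$, with the following properties.
\begin{enumerate}
\item Assumption~\ref{a:growth} holds with constant $K$.
\item For every $T$, some algorithm has $\E^f\Reg(T)\le KT^a$ for all $f\in\cF_n$. For every $T$ and $\delta\in(0,1)$, some algorithm has $\P^f[\Reg(T)\le KT^a\log^{1-a}(2/\delta)]\ge1-\delta$ for all $f\in\cF_n$.
\item Every anytime algorithm satisfies all of the following.
\begin{enumerate}
\item For some $f\in\cF_n$ and $T\in[\kappa n,\,n\log_2 n]$,
\[\E^f\Reg(T)\ge\kappa\,T^a\log^{1-a}T .\]
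\item For each $\delta\in(0,1/8]$ there are $f\in\cF_n$ and $T\in[\kappa n^a,\,n^{2-a}]$ with
\[\P^f\big[\Reg(T)\ge\kappa\min\{T^a\delta^{a-1},\,T^{1/(2-a)}\}\big]>\delta .\]
\item For some $f\in\cF_n$,
\[\P^f\big[\Reg(T)\ge\kappa\,T^{1/(2-a)}\text{ for some }T\in[n/4,\,n^{2-a}]\big]\ge3/4 .\]
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\delta=1/n$ in 3(b). The minimum is then $T^{1/(2-a)}$, while $\log(|\cF_n|/\delta)=O(\log T)$. Since $1/(2-a)>a$, no anytime algorithm achieves \eqref{eq:GR} under Assumption~\ref{a:growth} alone. This holds although the learner knows the optimal value.
\end{remark}

The classes can be merged into one.

\begin{corollary}\label{cor}
For every $\gamma\in(0,1)$ and $a\in[1/2,1)$ there is a countable class $\cF$ on a countable action set with
\[\inf_{\mathrm{Alg}}\sup_{f\in\cF}\E^f\Reg(T)=\Theta(T^a)\qquad(T\to\infty),\]
which satisfies item 2 of Theorem~\ref{thm:lb} with a larger $K$, and satisfies item 3 for every power of two $n\ge n_0$.
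\end{corollary}

So every anytime algorithm meets the lower bounds at arbitrarily large horizons. They cannot hold at all horizons, because the doubling trick has expected $\gamma$-regret $O(T^a)$ whenever it has just finished a run.

\subsection{Upper Bounds}

The next two theorems show that no example gives a larger separation, apart from the factors in the last column of the table. They hold for every action set, every class $\cF$ and every $\gamma\in(0,1]$. All hypotheses and conclusions are for every $f\in\cF$, and $C\ge1$.

\begin{theorem}\label{thm:exp}
Suppose that for each $n$ there is an algorithm $\Alg_n$ with $\E^f\Reg(n)\le Cn^a$. Then there is an anytime algorithm such that, for all $t$ and $T$,
\[
\E^f[\gamma v(f)-f(\pi_t)]\le C\Big(\frac{2\log_2(2t)}{t}\Big)^{1-a}+\frac2t
\qquad\text{and}\qquad
\E^f\Reg(T)\le7C\,T^a\log_2^{1-a}(2T).
\]
\end{theorem}

\begin{theorem}\label{thm:hp}
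Suppose that for each $n$ and $\beta\in(0,1)$ there is an algorithm $\Alg_{n,\beta}$ with $\P^f[\Reg(n)\le Cn^a\log(2/\beta)]\ge1-\beta$. Let $\delta\in(0,1)$. With absolute implied constants:
\begin{enumerate}
\item Some anytime algorithm satisfies, for each $T$, with probability at least $1-\delta$,
\[\Reg(T)\le O\big(C\log(2T/\delta)\big)\cdot\min\{T^a\delta^{a-1},\,T^{1/(2-a)}\}.\]
\item Some anytime algorithm satisfies, with probability at least $1-\delta$, for all $T$ simultaneously,
\[\Reg(T)\le O\big(C\log(2T/\delta)\big)\cdot T^{1/(2-a)}.\]
\end{enumerate}
\end{theorem}

\subsection{The Role of Continuity}

Theorem~\ref{thm:lb} leaves open whether a weaker condition could replace Assumption~\ref{a:cont}. For time-uniform guarantees, none can.

\begin{theorem}\label{thm:cont}
Let $\Pi$ be finite, $\gamma\in(0,1]$ and $C\ge1$.
\begin{enumerate}
\item If some anytime algorithm has $\P^f[\Reg(T)\le CT^a\text{ for all }T]>1/2$ for every $f\in\cF$, then Assumption~\ref{a:cont} holds with constant $54C$.
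\item Suppose that $\cF$ is finite and Assumption~\ref{a:cont} holds with constant $C$. Let $\delta\in(0,1)$ and $\Est:=9\log(3|\cF|/\delta)$. Then some anytime algorithm has, for every $f\in\cF$,
\[\P^f\big[\Reg(T)\le56C\,T^a\,\Est^{1-a}\text{ for all }T\big]\ge1-\delta .\]
\end{enumerate}
\end{theorem}

The first part makes no assumption on the size of $\cF$ or on the spread of its optimal values. The second part also removes the factor $\log T$ from \eqref{eq:GR}.

\section{Technical Overview of the Lower Bound (Theorem~\ref{thm:lb})}\label{sec:ovlb}

Take $a=1/2$. A default arm has $\gamma$-regret $n^{-1/2}$ per round. Among $n$ further arms, one good arm exceeds the benchmark by a constant and the rest pay nothing. A learner with horizon $T\lesssim n$ plays the default and loses $T/\sqrt n\lesssim\sqrt T$. A learner with $T\gg n$ searches, loses about $n$, and recovers the loss by playing the good arm.

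An anytime learner must pass through a deficit of order $n$. Either it searches, or by time $T=n^{3/2}$ it has lost $n=T^{2/3}$ on the default arm. It can try to hide the deficit by searching at a random time. But the deficit lasts for about $n$ rounds, so to be in deficit with probability at most $\delta$ at each time, the learner must spread the search over $T=n/\delta$ rounds. Waiting that long costs $T/\sqrt n=\sqrt{T/\delta}$.

This example gives no separation in expectation. Searching with probability about $n^{-1/2}$ costs only $\sqrt n$ on average, and the average gain from the good arm then cancels the loss on the default arm. To prevent this, we leave the scale of the search unknown. The good arm lies in one of $L\asymp\log n$ blocks of geometrically decreasing size, and its advantage is proportional to the size of its block. A search then pays for itself in about $n$ rounds at every scale, so a learner with a known horizon is unaffected.

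We evaluate an anytime learner at a time $\ell w$ when the good arm is in the $\ell$-th largest block, where $w\asymp n$. Trying an arm of block $k$ is profitable if the good arm is in block $k$, and is wasted if it is in a larger block. For our choice of evaluation times, the total waste covers the total profit. What remains is the loss on the default arm over about $n\log n$ rounds, which is $\sqrt n\log n\asymp\sqrt{T\log T}$.

\section{Technical Overview of the Upper Bounds (Theorems~\ref{thm:exp}--\ref{thm:cont})}\label{sec:ovub}

\subsection{Proof Overview of Theorems~\ref{thm:exp} and~\ref{thm:hp}}
The guarantee of $\Alg_n$ says that a \emph{uniformly random} step of its run has expected $\gamma$-regret at most $Cn^{a-1}$. It says little about any particular step. The steps must first be executed in order, but afterwards any of them can be replayed.

We start $\Alg_n$ at a random time whose probability grows by a factor $(1-1/n)^{-1}$ per round. Given that the run has started, it is executing step $j$ with probability at most $1/n$. On the event that it has finished, we replay steps so as to raise each of these probabilities to exactly $1/n$. The probability of having started needs about $n\log n$ rounds to grow from $1/n$ to $1$. Hence at time $t$ we obtain the per-round guarantee of the horizon $n\asymp t/\log t$.

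For Theorem~\ref{thm:hp}, we keep each run so short that it is either unlikely to be in progress at time $T$, or harmless if it is.

\subsection{Proof Overview of Theorem~\ref{thm:cont}}
Both directions pass through distributions that we call probes. A probe is nearly optimal for $\fh$ against the \emph{exact} benchmark $v(\fh)$, and it distinguishes $\fh$ from every $f$ whose benchmark $\gamma v(f)$ is noticeably larger than $v(\fh)$. These requirements are convex, so probes at different radii can be joined into a continuous path. We obtain probes by simulating a time-uniform algorithm on $\fh$ until it falls behind. Conversely, a continuous path yields probes by the intermediate value theorem, and playing probes against an online estimator gives a time-uniform bound.

\section{Comparison to Other Work}\label{sec:rw}

\paragraph{The DEC.} The lower bounds of \citet{FKQR,FGH} and \citet{chen} concern nonnegative losses and a fixed horizon. The lower bound of \citet{GR} covers $\gamma<1$, again at a fixed horizon. Such bounds cannot detect the separations in Theorem~\ref{thm:lb}.

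We use several ideas from \citet{GR}. Placing the optimum out of reach follows their Example 1. In Theorem~\ref{thm:cont}, stopping a run under the reference function comes from their lower bound, and the intermediate value argument adapts their Lemma 1. The algorithm has the form of their Algorithm 1, and it averages over a shrinking class as in \citet{FKQR,FGH}. The main new content of that theorem is the necessity of continuity.

\paragraph{Unknown horizons.} For ordinary regret, \citet{BK} show that geometric restarts preserve rates $T^a\log^bT$ up to constants. In prediction with expert advice, \citet{LS} and \citet{HLPR} exhibit constant-factor gaps between known and unknown horizons. The closest impossibility result that we know is due to \citet{SA}: in multi-armed bandits, no anytime policy has instance-dependent regret $O(\log T)$ with probability $1-1/T$, although a policy that knows $T$ does. They also show that their obstruction vanishes when the optimal value is known. Ours persists in that case, changes the minimax exponent, and has a counterpart in expectation. We know of no earlier separation for $\gamma$-regret. Our results do not affect the use of doubling for algorithms whose bounds already hold on every prefix of a run.

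\paragraph{Paying for exploration.} A default arm and a constraint at every time appear in conservative bandits \citep{wu}. In incentivized exploration \citep{KMP,SS}, gains from exploitation pay for an exponentially growing probability of exploration. The schedule in Theorem~\ref{thm:exp} is related in spirit, but it uses neither a prior nor the observed rewards.

\section{The Example}\label{sec:ex}

\begin{example}\label{ex}
Let $n$ be a power of two and $\Delta:=n^{a-1}$. We take $n_0$ large enough that $\Delta\le\gamma/2$ and $\gamma n\ge48$, and that $(1-a)\log_2n\ge1$. The actions are a \emph{default} arm $0$, \emph{search} arms $1,\dots,n$, and \emph{hidden} arms $h_1,\dots,h_{n^5}$. The class $\cF_n$ consists of the functions $f_{i,j}$, for $i\in[n]$ and $j\in[n^5]$, given by
\[
f_{i,j}(0)=\gamma-\Delta,\qquad f_{i,j}(i)=\gamma+\frac{\eta i}{n},\qquad f_{i,j}(h_j)=1,\qquad f_{i,j}=0\text{ elsewhere}.
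\]
\end{example}

The benchmark is $\gamma$. Playing the default arm costs $\Delta$. A \emph{miss}, meaning a play of an arm with mean zero, costs $\gamma$. A \emph{hit}, meaning a play of arm $i$, costs $-\eta i/n$.

\subsection{The $\gamma$-DEC of the Example}

\begin{proposition}\label{prop:dec}
For all $\eps\in(0,1]$, $\dec_\eps(\cF_n)\le4\eps^c/(\gamma\sqrt\eta)$.
\end{proposition}
\begin{proof}
Fix $\fh$ with maximizer $\pih$, and let $\eps':=\eps/\sqrt\eta$. We use two facts.
\begin{itemize}
\item[(A)] If $\fh(\pi)\ge\gamma-x$, then $\val_\eps(e_\pi,\fh)\le x+\eps$.
\item[(B)] If $\|f-\fh\|_q>\eps'$ for all $f\in\cF_n$, then $p=\gamma e_{\pih}+\eta q$ has $\val_\eps(p,\fh)\le0$. Indeed, only $\fh$ satisfies the constraint, and $\fh(p)\ge\gamma v(\fh)$.
\end{itemize}
If $\fh(0)\ge\gamma-\Delta-\eps'$, apply (A). Otherwise apply (B) with $q=e_0$. Thus $\dec_\eps(\cF_n)\le\Delta+2\eps'$. This suffices when $\eps'\ge\gamma/(2\sqrt n)$, because then $\Delta=n^{-c/2}\le(2\eps'/\gamma)^c$.

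Now let $\eps'<\gamma/(2\sqrt n)$, and let $i$ maximize $\fh$ over the search arms. If $\fh(i)\ge\gamma-\eps'$, then (A) gives the bound $2\eps'$. If $\gamma/2<\fh(i)<\gamma-\eps'$, then (B) applies with $q=e_i$, since $f(i)\in\{0\}\cup[\gamma,1]$ for every $f\in\cF_n$. If $\fh(i)\le\gamma/2$, then (B) applies with $q$ uniform on $[n]$, since every $f\in\cF_n$ has $\|f-\fh\|_q\ge\gamma/(2\sqrt n)$.
\end{proof}

\subsection{The $\gamma$-Regret of the Example with a Known Horizon}

The procedure $\mathsf{Search}(\lambda)$ uses a standard sequential test. It performs sweeps $s=0,1,2,\dots$. In sweep $s$ it visits the search arms with index at most $2^s$, in increasing order. A visit plays its arm until the sum of $r_t-\gamma/2$ over the visit is at most $-\lambda/\gamma$. A visit may last forever. Let $Q:=90/(\gamma^2\eta)$.

\begin{proposition}\label{prop:search}
Let $f\in\cF_n$. If $T\ge Qn$, then $\mathsf{Search}(\log4)$ has $\E^f\Reg(T)\le0$. If $\lambda=\log(2/\delta)$ and $T\ge Q\lambda n$, then $\mathsf{Search}(\lambda)$ has $\P^f[\Reg(T)\le0]\ge1-\delta$.
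\end{proposition}
\begin{proof}
Let $f=f_{i,j}$, and let $X$ be the number of misses in the infinite run. Every round is a hit or a miss, so
\begin{equation}\label{eq:search}
\Reg(T)\le X-\eta iT/n .
\end{equation}
Let $Y_m$ be the sum after $m$ plays of a visit. On arm $i$, the process $e^{-\gamma Y_m}$ is a supermartingale. By Ville's inequality, each visit to $i$ ends with probability at most $e^{-\lambda}$.

On any other search arm, a visit lasts more than $m$ rounds with probability at most
\[\P[Y_m>-\lambda/\gamma]\le e^{\lambda/2}\,\E e^{\gamma Y_m/2}=e^{\lambda/2-\gamma^2m/8}.\]
The lengths of these visits are therefore i.i.d.\ and stochastically dominated by $1+(4\lambda+8Z)/\gamma^2$, where $Z$ is a standard exponential variable.

Let $s_0:=\lceil\log_2i\rceil$. For $\lambda=\log4$, sweep $s_0+r$ is reached with probability at most $4^{-r}$. The expected number of visits to arms other than $i$ is thus at most $2^{s_0}+\sum_{r\ge0}4^{-r}2^{s_0+r}\le6i$. Each has expected length at most $15/\gamma^2$, so $\E X\le90i/\gamma^2$.

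For $\lambda=\log(2/\delta)$, the first visit to $i$ lasts forever with probability at least $1-\delta/2$, and at most $3i$ visits precede it. Since $\E e^{Z/2}=2$, a sum of $3i$ independent copies of $Z$ exceeds $6i\log2+2\lambda$ with probability at most $\delta/2$. Using $\lambda\ge\log2$, with probability at least $1-\delta$,
\[X\le3i\Big(1+\frac{4\lambda}{\gamma^2}\Big)+\frac8{\gamma^2}(6i\log2+2\lambda)\le\frac{90i\lambda}{\gamma^2}.\]
Both statements now follow from \eqref{eq:search}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lb} and Corollary~\ref{cor}}\label{sec:lb}

Item 1 is Proposition~\ref{prop:dec}. For item 2, put $\lambda=1$ for the bound in expectation and $\lambda=\log(2/\delta)$ for the bound in probability. If $T\ge Q\lambda n$, use Proposition~\ref{prop:search}. Otherwise play the default arm throughout, at a cost of $\Delta T=T^a(T/n)^{1-a}\le(Q\lambda)^{1-a}T^a$.

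For item 3, fix an anytime algorithm. Let $f_i$ be $f_{i,j}$ with all hidden arms set to zero. Let $f_\emptyset$ equal $\gamma-\Delta$ on the default arm and zero elsewhere, and call the run under $f_\emptyset$ the \emph{null run}. We couple all runs by using the same internal randomness and the same noise. The runs under two functions then choose the same actions, up to and including the first play of an arm on which the functions differ.

\subsection{The Bound in Expectation: Item 3(a)}

Let $L:=\lfloor(1-a)\log_2n\rfloor$. For $\ell\in[L]$, define
\[N_\ell:=n/2^\ell,\qquad B_\ell:=\{N_\ell+1,\dots,2N_\ell\}.\]
Each $N_\ell$ is even and at least $n^a=\Delta n$. Let $y_\ell(t)$ be the expected number of distinct arms of $B_\ell$ played in the first $t$ rounds of the null run. It is nondecreasing in $t$.

For the run under $f_i$, let $D(t):=\sum_{s\le t}(\gamma-f_i(\pi_s))$. Let $\E_\ell$ denote expectation when $i$ is uniform on $B_\ell$ and independent of the null run.

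\begin{claim}\label{claim:scale}
For all $\ell\in[L]$ and $t\ge1$,
\[\E_\ell D(t)\ge\Delta t+\frac\gamma{16}\sum_{k=\ell}^Ly_k(t)-\frac3n\sum_{s=1}^ty_\ell(s).\]
\end{claim}
\begin{proof}
Counting over the first $t$ rounds,
\[D(t)=\Delta t+(\gamma-\Delta)\cdot\#\text{misses}-(\eta i/n+\Delta)\cdot\#\text{hits}.\]
For $i\in B_\ell$ we have $\eta i/n+\Delta\le3N_\ell/n$. A hit in round $s$ is possible only if the null run has played $i$ by round $s$, which has probability $y_\ell(s)/N_\ell$. This gives the last term.

To count misses, condition on the null run. Let $U\le2N_\ell$ be the number of distinct arms of $B_\ell\cup\dots\cup B_L$ that it plays by time $t$. Consider the first $\lceil U/4\rceil\le N_\ell/2$ of these arms, in order of first play. With probability at least $1/2$, $i$ is not one of them. In that case the null run plays all of them before any play of $i$, so they are all misses in the run under $f_i$. The expected number of misses is therefore at least $\E U/8=\frac18\sum_{k\ge\ell}y_k(t)$. Finally, $\gamma-\Delta\ge\gamma/2$.
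\end{proof}

The hidden arms have almost no effect on the run.

\begin{claim}\label{claim:hidden}
For each $i$ and $t\le n^2$, there is $j$ with $\E^{f_{i,j}}\Reg(t)\ge\E^{f_i}D(t)-1/n$.
\end{claim}
\begin{proof}
For some $j$, the run under $f_i$ plays $h_j$ by time $t$ with probability at most $t/n^5$. Outside this event, $\Reg(t)$ under $f_{i,j}$ equals $D(t)$. The two always differ by at most $t$, and $t^2/n^5\le1/n$.
\end{proof}

Let $w:=\lfloor\gamma n/48\rfloor$. By monotonicity, $\sum_{s=1}^{kw}y_k(s)\le w\sum_{\ell=1}^ky_k(\ell w)$ for each $k$. Apply Claim~\ref{claim:scale} with $t=\ell w$ and sum over $\ell$:
\[
\sum_{\ell=1}^L\E_\ell D(\ell w)\ \ge\ \Delta w\,\frac{L(L+1)}2+\Big(\frac\gamma{16}-\frac{3w}n\Big)\sum_{1\le\ell\le k\le L}y_k(\ell w)\ \ge\ \Delta w\,\frac{L(L+1)}2 .
\]
Hence there are $\ell$ and $i\in B_\ell$ with $\E^{f_i}D(\ell w)\ge\Delta w(L+1)/2$. Let $T:=\ell w$, so that $w\le T\le n\log_2n$. By Claim~\ref{claim:hidden}, some $f\in\cF_n$ has
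\[\E^f\Reg(T)\ge\frac{\gamma(1-a)}{192}\,n^a\log_2n-\frac1n .\]
Since $T^a\log^{1-a}T=O(n^a\log n)$, this proves 3(a).

\subsection{The Bounds in Probability: Items 3(b) and 3(c)}

Let $\sigma$ be the time of the $(n/4)$-th play of a non-default arm, with $\sigma=\infty$ if there is none. Let $\mathcal E$ be the event that all non-default plays up to time $\sigma$ are misses.

Draw $(i,j)$ uniformly and independently of the null run. Any given non-default arm equals $i$ or $h_j$ with probability at most $1/n$. So with probability at least $3/4$, the first $n/4$ non-default plays of the null run avoid both. By the coupling, some $f\in\cF_n$ has $\P^f[\mathcal E]\ge3/4$. Fix this $f$.

On $\mathcal E$, every round up to $\sigma$ adds at least $\Delta$ to the $\gamma$-regret, and $\Reg(\sigma)\ge\gamma n/4$ if $\sigma<\infty$. For $0<R\le\gamma n/4$, let $\tau_R$ be the first time at which the $\gamma$-regret is at least $R$. Then
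\begin{equation}\label{eq:tau}
R/\gamma\le\tau_R\le\min\{\sigma,\lceil R/\Delta\rceil\}\qquad\text{on }\mathcal E .
\end{equation}
For $R=\gamma n/4$ this gives $n/4\le\tau_R\le n^{2-a}$, and so $\Reg(\tau_R)\ge\frac\gamma4\tau_R^{1/(2-a)}$. This proves 3(c).

For 3(b), let
\[R:=\min\Big\{\frac{n^a}{32\delta},\frac{\gamma n}8\Big\},\qquad H:=\lceil R/\Delta\rceil+\frac n8 .\]
Since $\delta\le1/8$, we have $H\le R/\Delta+n/4\le\min\{n/(16\delta),\,n^{2-a}\}$.

On $\mathcal E$, fewer than $n/8$ non-default plays occur before round $\tau_R$, because each costs $\gamma$. Hence $\sigma\ge\tau_R+n/8$, and the $\gamma$-regret stays at least $R$ during the $n/8$ rounds after $\tau_R$. By \eqref{eq:tau}, these rounds are at most $H$. Therefore
\[\sum_{t=1}^H\P^f[\Reg(t)\ge R]\ge\frac34\cdot\frac n8,\]
and some $T\le H$ has $\P^f[\Reg(T)\ge R]\ge3\delta/2$. This $T$ satisfies $T\ge R\ge\gamma n^a/8$. The bound on $H$ gives $T^a\delta^{a-1}\le n^a/\delta$ and $T^{1/(2-a)}\le n$. Thus $R\ge\frac\gamma{32}\min\{T^a\delta^{a-1},T^{1/(2-a)}\}$, which proves 3(b) and the theorem. \qed

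\subsection{Proof of Corollary~\ref{cor}}

Use a default arm, countably many search arms and hidden arms, and \emph{label} arms $z_0,z_1,\dots$. Extend each $f\in\cF_n$ by zero on the additional search and hidden arms, and set $f(z_m)=\frac\gamma2\mathbf 1\{n\le m\}$. Let $\cF$ be the union of the extended classes over powers of two $n\ge n_0$.

\emph{Lower bounds.} For fixed $n$, the additional arms have known means that are at most $\gamma/2\le\gamma-\Delta$. An algorithm for $\cF$ therefore gives an algorithm for $\cF_n$, which simulates the rewards of those arms and plays the default arm in their place. Its $\gamma$-regret is no larger at any time, so item 3 carries over.

For a large known horizon $T$, take the least power of two $n$ with $w\ge T$, so that $n\le96T/\gamma$. Claim~\ref{claim:scale} gives $\E_1D(T)\ge\Delta T+(\gamma/16-3T/n)y_1(T)\ge\Delta T$. By Claim~\ref{claim:hidden}, the minimax expected $\gamma$-regret is at least $n^{a-1}T-1/n=\Omega(T^a)$.

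\emph{Upper bounds.} Let $(\lambda,\beta)=(1,1/T)$ for the bound in expectation, and $(\lambda,\beta)=(\log(4/\delta),\delta/2)$ for the bound in probability. Put $m:=\lfloor T/(2Q\lambda)\rfloor$ and $t_0:=\lceil32\gamma^{-2}\log(1/\beta)\rceil$. In both cases $\min\{T,2t_0\}=O(T^a\lambda^{1-a})$, so we may assume $t_0\le T/2$.

Play $z_m$ for $t_0$ rounds and compare the average reward with $\gamma/4$. This decides whether $n\le m$ with error probability at most $\beta$. If the answer is yes, run $\mathsf{Search}$. If it is no, play the default arm. After a correct yes, at least $Q\lambda n$ rounds remain and Proposition~\ref{prop:search} applies, since its proof allows any number of search arms. After a correct no, the remaining cost is at most $\Delta T\le(2Q\lambda)^{1-a}T^a$. A wrong answer adds at most $1$ to the expectation, or $\delta/2$ to the failure probability. \qed

\section{Proof of Theorems~\ref{thm:exp} and~\ref{thm:hp}}\label{sec:ub}

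\subsection{Proof of Theorem~\ref{thm:exp}}

\paragraph{The schedule.} Let $G_0:=0$. For $k\ge1$, draw independent $G_k$ with $\P[G_k=g]=2^{-k}(1-2^{-k})^g$ for $g\ge0$. Define the start time of level $k$ and the level active in round $t$ by
\[S_k:=1+k2^k-G_k,\qquad k_t:=\max\{k:S_k\le t\}.\]
We have $S_0=1$ and $\P[S_k\le t]\le\exp(-k+(t-1)2^{-k})$. So $k_t$ is almost surely well defined for all $t\ge1$. It is nondecreasing, and the rounds in which level $k$ is active, if any, form an interval that begins at $\max\{S_k,1\}$. Let
\[\alpha_{k,t}(j):=\P[t-S_k+1=j\mid S_k\le t].\]
Conditioning a geometric variable on a lower bound only shifts it. Hence $\alpha_{k,t}(j)\le2^{-k}$ for all $j$.

\paragraph{The algorithm.} In round $t$, let $k=k_t$ and $u=t-\max\{S_k,1\}+1$.
\begin{itemize}
\item If $u\le2^k$, execute step $u$ of $\Alg_{2^k}$, which sees only its own history.
\item Otherwise that run is complete. Draw $j\in[2^k]$ with probability proportional to $2^{-k}-\alpha_{k,t}(j)$, and repeat the action of step $j$.
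\end{itemize}
The weights in the second case sum to $\P[t-S_k+1>2^k\mid S_k\le t]$, which is positive whenever that case can occur.

\paragraph{Analysis.} Fix $f$. We may generate in advance, independently of the schedule, a complete run $(\pi^k_1,\dots,\pi^k_{2^k})$ of each $\Alg_{2^k}$ under $f$. The algorithm reads its actions from these runs.

With $k=k_t$, let $J_t:=t-S_k+1$ if this is at most $2^k$. Otherwise let $J_t$ be drawn by the replay rule, using the algorithm's own draw if it makes one. The event $\{k_t=k\}$ is the intersection of $\{S_k\le t\}$ with an event independent of $S_k$. Therefore, for $j\in[2^k]$,
\[\P[J_t=j\mid k_t=k]=\alpha_{k,t}(j)+\big(2^{-k}-\alpha_{k,t}(j)\big)=2^{-k}.\]
Since $(k_t,J_t)$ is independent of the runs, the guarantee of $\Alg_{2^k}$ gives
\begin{equation}\label{eq:unif}
\E^f\big[\gamma v(f)-f(\pi^{k}_{J_t})\ \big|\ k_t=k\big]\le C\,2^{k(a-1)} .
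\end{equation}
The algorithm plays $\pi^{k_t}_{J_t}$ unless $S_k\le0$ for some $k$ with $2^k\ge t$. This exception has probability at most $\sum_{k:2^k\ge t}e^{-k}\le2/t$, and it changes the mean reward by at most $1$.

Let $k$ be the largest integer with $1+k2^k\le t$. Then $k_t\ge k$ always. Also $2^k\le t\le(k+1)2^{k+1}$, so $2^{k_t}\ge t/(2\log_2(2t))$. Together with \eqref{eq:unif}, this proves the per-round bound. Summing over $t\le T$,
\[\E^f\Reg(T)\le\frac Ca\,\big(2\log_2(2T)\big)^{1-a}T^a+2(1+\log T)\le7C\,T^a\log_2^{1-a}(2T),\]
where we used $2^{1-a}/a\le3$ and $1+\log T\le2\sqrt T$. \qed

\subsection{Proof of Theorem~\ref{thm:hp}}

Let $\theta=\delta/2$ for the first part and $\theta=0$ for the second. For $x\ge1$, define
\[\nu(x):=\max\{\theta x,\,x^{1/(2-a)}\},\qquad\Psi(x):=x\,\nu(x)^{a-1}=\min\{\theta^{a-1}x^a,\,x^{1/(2-a)}\},\]
with $0^{a-1}=\infty$. Then $1\le\nu(x)\le x$, $\Psi(x)\ge\sqrt x$ and $\Psi(2x)\ge\sqrt2\,\Psi(x)$. Put $n_k:=\lfloor\nu(2^k)\rfloor$ and $\beta_k:=\delta2^{-k-3}$.

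The algorithm uses epochs $k=0,1,\dots$ of length $2^{k+1}$. In epoch $k$ it runs $\Alg_{n_k,\beta_k}$ once, after a delay drawn uniformly from $\{0,\dots,2^k-1\}$. In every round outside these runs, it repeats a uniformly random step of the most recently completed run. Such a run exists because the run of epoch $0$ occupies round $1$.

With probability at least $1-\delta/4$, every run meets its guarantee. The conditional mean $\gamma$-regret of a replay round is the average $\gamma$-regret of the run being replayed. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-\delta/4$, for all $T$ the replay rounds up to $T$ exceed their conditional means by at most $\sqrt{T\log(8T^2/\delta)}$ in total. Assume that both events hold.

Let $T$ lie in epoch $m$, so that $2^m\le T$, and let $\Lambda:=\log(2T/\delta)$. For $k\le m$ we have $\log(2/\beta_k)=O(\Lambda)$. Each run executed or replayed in epoch $k$ has length at least $\nu(2^k)/4$. So the completed run and the conditional means in epoch $k$ contribute $O(C\Lambda\,2^k\nu(2^k)^{a-1})=O(C\Lambda\Psi(2^k))$. Summing the geometric series and adding the fluctuations gives
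\[\Reg(T)\le O(C\Lambda\Psi(T))+n_m\mathbf 1\{\text{round $T$ belongs to the run of epoch }m\}.\]
If $\nu(2^m)=2^{m/(2-a)}$, then $n_m\le\Psi(2^m)\le\Psi(T)$. This is always the case when $\theta=0$, which proves the second part. Otherwise the indicator equals $1$ with probability at most $n_m/2^m\le\theta=\delta/2$, which proves the first part. \qed

\section{Proof of Theorem~\ref{thm:cont}}\label{sec:cont}

For a reference function $\fh$ with maximizer $\pih$, write $g:=v(\fh)-\fh$. This function takes values in $[0,1]$.

\begin{definition}
A distribution $p$ is an \emph{$(\eps,B)$-probe} for $\fh$ if $g(p)\le B\eps^c$, and $\|f-\fh\|_p>\eps$ for every $f\in\cF$ with $\gamma v(f)>v(\fh)+B\eps^c$. The class $\cF$ \emph{has $B$-probes} if such a $p$ exists for every $\fh$ and every $\eps>0$.
\end{definition}

If $B\eps^c\ge1$, then $e_{\pih}$ is a probe. We will also use a dilution step. If $\rho\ge\eps$ and $g(q)\le B\rho^c$, then $p:=(\eps/\rho)^2q+(1-(\eps/\rho)^2)e_{\pih}$ satisfies
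\begin{equation}\label{eq:dilute}
g(p)\le B\eps^c,\qquad\text{and}\qquad\|f-\fh\|_q>\rho\ \Longrightarrow\ \|f-\fh\|_p>\eps .
\end{equation}

\subsection{Necessity}

Part 1 follows from the next two lemmas.

\begin{lemma}
Under the hypothesis of part 1, $\cF$ has $6C$-probes.
\end{lemma}
\begin{proof}
Fix $\fh$ and $\eps$ with $u:=6C\eps^c<1$. Define the stopping time
\[\tau:=\min\Big\{t\ge1:\ \sum_{s\le t}\big(u+g(\pi_s)\big)\ge2Ct^a\Big\}.\]
Let $x:=(2C/u)^{2/c}$. Then $1<x\le1/(9\eps^2)$, and so $\tau\le\lceil x\rceil\le1/(4\eps^2)$. Run the algorithm with mean rewards $\fh$, and set
\[m:=\E^{\fh}\tau,\qquad q:=\frac1m\,\E^{\fh}\sum_{s\le\tau}e_{\pi_s},\qquad\rho:=\frac1{2\sqrt m}\ge\eps .\]
By the minimality of $\tau$, we have $\sum_{s\le\tau}g(\pi_s)\le2C(\tau-1)^a+1\le3C\tau^a$. Jensen's inequality then gives $g(q)\le3Cm^{a-1}=3C(2\rho)^c\le6C\rho^c$.

Now take $f\in\cF$ with $\gamma v(f)>v(\fh)+u$, and let $V:=\sum_{s\le\tau}(f-\fh)^2(\pi_s)$. If $V\le1$, then by Cauchy--Schwarz,
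\[\sum_{s\le\tau}\big(\gamma v(f)-f(\pi_s)\big)>\sum_{s\le\tau}\big(u+g(\pi_s)\big)-\sqrt{\tau V}\ge2C\tau^a-\sqrt\tau\ge C\tau^a .\]
The hypothesis therefore gives $\P^f[V\le1]<1/2$.

Suppose that $\E^{\fh}V\le1/4$. Then $\P^{\fh}[V\le1]\ge3/4$ by Markov's inequality. By the chain rule, the KL divergence of the history stopped at $\tau$ under $\fh$, relative to that under $f$, is $\E^{\fh}V/2$. Pinsker's inequality bounds the total variation distance by $1/4$. Hence $\P^f[V\le1]\ge1/2$, a contradiction.

It follows that $\|f-\fh\|_q^2=\E^{\fh}V/m>\rho^2$. Applying \eqref{eq:dilute} gives a probe.
\end{proof}

\begin{lemma}
If $\cF$ has $B$-probes and $B\ge1$, then Assumption~\ref{a:cont} holds with constant $9B$.
\end{lemma}
\begin{proof}
Fix $\fh$. For each $j\ge0$, let $p_{2^{-j}}$ be a $(2^{1-j},B)$-probe, and interpolate linearly in between. The resulting path is continuous on $(0,1]$. Each $p_\eps$ is a mixture of two probes with radii in $[\eps,4\eps]$.

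Both $g(p)$ and $\|f-\fh\|_p^2$ are linear in $p$. So $g(p_\eps)\le4B\eps^c$, and every $f\in\cF\cup\{\fh\}$ with $\|f-\fh\|_{p_\eps}\le\eps$ has $\gamma v(f)\le v(\fh)+4B\eps^c$. For such $f$,
\[\gamma v(f)-f(p_\eps)\le4B\eps^c+g(p_\eps)+\eps\le9B\eps^c.\qedhere\]
\end{proof}

\subsection{Sufficiency}

\begin{lemma}
If Assumption~\ref{a:cont} holds with constant $C\ge1$, then $\cF$ has $2C$-probes.
\end{lemma}
\begin{proof}
Fix $\fh$ and $\eps<1$. For $\rho\in(0,1]$, every $f\in\cF$ with $\|f-\fh\|_{p_\rho}\le\rho$ satisfies
\begin{equation}\label{eq:ivt}
\gamma v(f)\le\fh(p_\rho)+\rho+C\rho^c\le v(\fh)-g(p_\rho)+2C\rho^c .
\end{equation}
If $g(p_\eps)\le2C\eps^c$, then \eqref{eq:ivt} shows that $p_\eps$ is a probe. Otherwise, since $g(p_1)\le2C$, continuity gives $\rho\in(\eps,1]$ with $g(p_\rho)=2C\rho^c$. By \eqref{eq:ivt}, every $f\in\cF$ with $\gamma v(f)>v(\fh)$ has $\|f-\fh\|_{p_\rho}>\rho$. Apply \eqref{eq:dilute} with $q=p_\rho$.
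\end{proof}

\paragraph{The algorithm.} Let $B:=2C$, $\eps_t:=\sqrt{4\Est/t}$ and $\mathcal G_0:=\cF$. In round $t$:
\begin{enumerate}
\item Let $\fh_t$ be the average of the functions $f\in\mathcal G_{t-1}$, with weights proportional to $\exp(-\frac14\sum_{s<t}(r_s-f(\pi_s))^2)$. If $\mathcal G_{t-1}$ is empty, let $\fh_t=0$.
\item Draw $\pi_t$ from an $(\eps_t,B)$-probe $p_t$ for $\fh_t$.\footnote{For finite $\Pi$ and $\cF$ the probe condition is semialgebraic in $(\fh,p)$, so the choice can be made measurably.}
\item Let $\mathcal G_t:=\{f\in\mathcal G_{t-1}:\sum_{s\le t}(f-\fh_s)^2(\pi_s)\le\Est\}$.
\end{enumerate}
Let $f^*$ be the true function, and write $g_t:=v(\fh_t)-\fh_t$. The next claim is the usual analysis of exponential weights.

\begin{claim}\label{claim:est}
With probability at least $1-\delta$, for all $t$ we have $f^*\in\mathcal G_t$ and
\[\sum_{s\le t}(f^*-\fh_s)^2(\pi_s)\le\Est,\qquad\sum_{s\le t}\|f^*-\fh_s\|_{p_s}^2\le\Est,\qquad\sum_{s\le t}g_s(\pi_s)\le2\sum_{s\le t}g_s(p_s)+\Est .\]
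\end{claim}
\begin{proof}
Let $Z_0:=|\cF|$ and
\[Z_t:=\sum_{f\in\mathcal G_{t-1}}\exp\Big(-\frac14\sum_{s\le t}\big[(r_s-f(\pi_s))^2-(r_s-f^*(\pi_s))^2\big]\Big).\]
Given the past and $\pi_t$, the round-$t$ factor of $f$ has mean $e^{-d^2/8}\le1-d^2/9$, where $d=(f-f^*)(\pi_t)\in[-1,1]$. Removing functions only decreases the sum. By Jensen's inequality,
\[\E[Z_t\mid\text{past},\pi_t]\le Z_{t-1}\big(1-(f^*-\fh_t)^2(\pi_t)/9\big).\]
So $Z_te^{X_t/9}$ is a nonnegative supermartingale when $X_t$ is either of the first two sums in the claim. By Ville's inequality, with probability at least $1-2\delta/3$ both stay at most $3|\cF|/\delta$ for all $t$. On this event, $f^*\in\mathcal G_{t-1}$ implies $Z_t\ge1$, hence the first two bounds at time $t$, hence $f^*\in\mathcal G_t$. Induction gives these statements for all $t$.

For the third bound, $e^x\le1+2x$ on $[0,1]$ shows that $\exp\sum_{s\le t}(g_s(\pi_s)-2g_s(p_s))$ is a supermartingale. It exceeds $3/\delta$ at some time with probability at most $\delta/3$.
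\end{proof}

\begin{proof}[Proof of part 2]
Assume the event of Claim~\ref{claim:est}, and fix $T$. If $T<\Est$, then $\Reg(T)\le T\le T^a\Est^{1-a}$, so let $T\ge\Est$. Put
\[b:=\gamma v(f^*),\qquad W_t:=\sum_{s\le t}\big(b-\fh_s(\pi_s)\big),\qquad W:=\max_{0\le t\le T}W_t\ge0 .\]
By Cauchy--Schwarz, $\Reg(T)\le W+\sqrt{T\Est}$.

Call round $t$ \emph{bad} if $b>v(\fh_t)+B\eps_t^c$. In a bad round, the probe property gives $\|f^*-\fh_t\|_{p_t}^2>4\Est/t$. Hence $\sum_{t\text{ bad}}1/t\le1/4$, and in particular round $1$ is not bad.

Let $2\le t\le T$. Every $f\in\mathcal G_{t-1}$ satisfies $\sum_{s<t}f(\pi_s)\ge\sum_{s<t}\fh_s(\pi_s)-\sqrt{T\Est}$, and so does the average $\fh_t$. Consequently
\[b-v(\fh_t)\le\frac1{t-1}\sum_{s<t}\big(b-\fh_t(\pi_s)\big)\le\frac2t\big(W+\sqrt{T\Est}\big).\]
Use this bound in bad rounds, and $b-v(\fh_t)\le B\eps_t^c$ in the others. Since $g_s(p_s)\le B\eps_s^c$, for all $t\le T$ we obtain
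\[W_t=\sum_{s\le t}\big(b-v(\fh_s)\big)+\sum_{s\le t}g_s(\pi_s)\le\frac12\big(W+\sqrt{T\Est}\big)+3B\sum_{s\le T}\eps_s^c+\Est .\]
Take the maximum over $t$, rearrange, and use $\sum_{s\le T}\eps_s^c\le4T^a\Est^{1-a}$. This gives
\[\Reg(T)\le24B\,T^a\Est^{1-a}+2\sqrt{T\Est}+2\Est\le28B\,T^a\Est^{1-a}=56C\,T^a\Est^{1-a}.\qedhere\]
\end{proof}

\end{document}
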